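# Optimal dimension scaling for reversible samplers with a single Metropolis test: lower bounds and randomised velocity jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis adjustment makes a gradient-based proposal exact without a priori bounds on the target. We ask how well the resulting samplers can scale with the dimension $d$. We consider all exact reversible samplers that evaluate the density at most twice per transition. This class contains the Metropolis-adjusted Langevin algorithm, Hamiltonian Monte Carlo (HMC) and Metropolised Piecewise-Deterministic Markov Processes (PDMPs).

For well-conditioned log-concave targets and a warm start, we show that the optimal number of gradient evaluations in this class is, up to logarithms, (a) $d^{1/3}$ when the Hessian is only bounded, (b) $d^{1/5}$ when it is also Lipschitz in Frobenius norm, and (c) $d^{1/(2s-1)}$ for product targets, in an unknown orthonormal basis, with bounded derivatives of orders $2,\dots,s$. The rate in (b) improves on the rate $d^{1/4}$ known for HMC under the same assumptions. It is attained by straight-line motion with randomised velocity jumps, each costing three gradient evaluations. The upper bounds need isoperimetry but not convexity.

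## 1 Introduction

Many samplers in Bayesian statistics follow one pattern. A trajectory is built from gradients of the log-density, the density is evaluated at two points, and a single accept-reject decision removes the numerical error. The Metropolis-adjusted Langevin algorithm (MALA) and HMC are of this kind. Chevallier, Power and Sutton [1] brought PDMPs into the same pattern, which removed the need for model-specific bounds on event rates. Their correction is computed on path space and leaves great freedom in how the trajectory is built.

They close by noting that PDMPs scale worse with dimension than HMC, and call for better processes. Chevallier [2] has since proved a $\sqrt d$ lower bound for a class of exactly invariant PDMPs, and proposed a Metropolised process whose empirical exponent on Gaussian-tailed targets lies between $0.2$ and $0.3$. The benchmark throughout is the exponent $1/4$ of HMC. This leads to a more basic question: what is the best exponent that any proposal can achieve, if it has to pass a single Metropolis test?

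We answer this question in three steps.

1. We prove a lower bound for every kernel that is exact without a priori bounds (Theorem 1). There is a well-conditioned product target, with bounded derivatives of orders $2,\dots,s$, on which a stationary move of typical size $\delta$ per coordinate, made with $V$ density evaluations and $G$ gradient evaluations, satisfies
$$V\,(G+2)^{2s-1}\gtrsim d\,\delta^{2s}$$
with high probability, up to logarithms. For reversible chains with $V\le2$, the cost of mixing is therefore at least $d^{1/(2s-1)}$, again up to logarithms.

2. We show that this cost is attained, from a warm start and under isoperimetry, by any suitably regular proposal whose energy errors have the right size and accumulate like a martingale (Theorem 2).

3. We construct such proposals (Theorem 3). For $s=2$ and $s=3$, one three-gradient step works with no independence assumption on the coordinates. For $s\ge4$ we treat product targets in an unknown orthonormal basis.

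The exponent $1/4$ is thus optimal for neither of the two standard smoothness classes. With only a bounded Hessian, no reversible single-test sampler reaches it. With a Frobenius-Lipschitz Hessian, it improves to $1/5$.

Section 2 introduces the model and reviews earlier work. Section 3 proves the lower bound. Section 4 studies the Metropolis adjustment of randomised steps, and Section 5 constructs these steps and states the main theorem. Section 6 discusses limitations. Technical estimates are given in the appendices.

## 2 Concepts

The target is $\pi_U\propto e^{-U}$ on $\mathbb R^d$. We write $\gamma$ for the standard Gaussian law and its density, and $\mu=\pi_U\otimes\gamma$. The norm $\|\cdot\|_q$ is the $L^q$ norm of a random variable, or of the length of a random vector. An integer $s\ge2$ is fixed. The constants $c,C>0$ depend only on $s$ and may change from line to line.

### 2.1 Black-box kernels

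A *black-box kernel* is a measurable randomised procedure which receives a state $X$, makes adaptive queries, and returns a state $Y$. A *density query* returns the value of $U$ at a point. A *derivative query* returns all derivatives of $U$ of positive order at a point. Our algorithms use only the gradient, while the lower bound allows the full oracle.

We write $P_U$ for the transition kernel, and $V$ and $G$ for the random numbers of density and derivative queries. By convention $V\ge1$.

Let $\mathcal U$ be the set of potentials $\sum_iU_i(x_i)$ such that each $U_i$ is $C^\infty$ and $U_i'(t)-3t/4$ has compact support.

**Definition 1.** A black-box kernel is *exact* if, for every $U\in\mathcal U$, it terminates almost surely and leaves $\pi_U$ invariant. It is a *single-test sampler* if, in addition, it is reversible for these targets and $V\le2$.

Exactness in this sense holds for any kernel that is valid for all smooth targets. The kernel may be tuned to a smoothness class, provided that its invariance does not depend on the tuning being right.

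Single-test samplers include MALA, HMC with any splitting integrator, and Metropolis-adjusted Langevin trajectories [17]. They also include Algorithms 1 and 3 of [1], when the velocity and the time direction are redrawn at each iteration.

### 2.2 Classes of targets

We always assume that $e^{-U}$ is integrable.

- $\mathcal F_2$ consists of the $C^2$ potentials with $\|\nabla^2U\|_{\rm op}\le1$.
- $\mathcal F_3$ consists of those $U\in\mathcal F_2$ with $\|\nabla^2U(x)-\nabla^2U(y)\|_F\le|x-y|$ for all $x,y$.
- $\mathcal P_s$ consists of the potentials $\sum_iU_i(e_i\cdot x)$, where $(e_i)$ is an orthonormal basis, $U_i\in C^s$, and $|U_i^{(j)}|\le1$ for $2\le j\le s$.

For $s\ge4$ we set $\mathcal F_s=\mathcal P_s$. Then $\mathcal P_s\subset\mathcal F_s\subset\mathcal F_2$ for every $s$. Other smoothness constants reduce to these by rescaling space.

The target has *isoperimetric constant* $\psi\in(0,1]$ if every measurable partition $A_1,A_2,A_3$ of $\mathbb R^d$ satisfies
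$$\pi_U(A_3)\ge\psi\,\mathrm{dist}(A_1,A_2)\,\pi_U(A_1)\,\pi_U(A_2).$$
If $\nabla^2U\succeq I/\kappa$ with $\kappa\ge1$, one can take $\psi=c/\sqrt\kappa$ [25]. An initial law is *$\omega$-warm* if it is bounded by $\omega\pi_U$.

### 2.3 Earlier work on dimension scaling

On smooth product targets, MALA costs $d^{1/3}$ [3] and leapfrog HMC costs $d^{1/4}$ [4]. Integrators of order $p$ lead to $d^{1/(2p)}$ given enough smoothness [6]. For $U\in\mathcal F_3$ with isoperimetry, Chen and Gatmiry [5] obtain $\tilde O(d^{1/4})$ for Metropolised HMC from a warm start. Lower bounds for MALA and leapfrog HMC appear in [7, 8]. They use rough product potentials, as we do, but they concern specific proposals.

Algorithms that trust a given smoothness bound, and need not be exactly invariant, fall outside Definition 1. For well-conditioned log-concave targets they reach $\tilde O(d^{1/3})$ [26], $\tilde O(d^{1/4})$ [9, 10], and even $d^{o(1)}$ queries at constant accuracy with unrestricted computation [11]. Our lower bound therefore measures a polynomial price of the adjustment itself.

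The gain of half an order from randomised quadrature goes back to Bakhvalov [12]. It has been used for Langevin and Hamiltonian samplers, with guarantees for the unadjusted chains [13, 14, 15]. A matching lower bound for approximating Langevin paths is in [16]. Our problem differs in two ways: the lower bound cannot assume that any particular dynamics is being approximated, and the upper bound must control the total energy error over $d$ dependent coordinates.

## 3 A Lower Bound for Exact Kernels

If a wall of height $K$ is added to the potential, an exact kernel can climb it with probability at most $e^{-K}$. The kernel must therefore check every region that it crosses. We construct a target whose roughness makes this check expensive.

Section 3.1 defines the target, Section 3.2 shows that unchecked regions are not crossed, and Section 3.3 counts the regions that can be checked. Throughout, $d$ is large enough in terms of $s$.

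### 3.1 A random product target

Fix a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $L=\lceil C_0\sqrt{\log d}\,\rceil$, with $C_0$ large.

A *cell* $\alpha=(i,m,j)$ consists of a coordinate $i$, a level $0\le m\le\lceil\log_2d\rceil$, and an interval $(j2^{-m},(j+1)2^{-m})\subset[-L,L]$ with $j\in\mathbb Z$. There are at most $d^3$ cells. Set
$$\varphi_\alpha(x)=\varphi(2^mx_i-j),\qquad \lambda_\alpha=\lambda2^{-ms},\qquad \lambda=c_0(\log d)^{-3/2},$$
$$U_\xi(x)=\tfrac38|x|^2+\sum_\alpha\lambda_\alpha\xi_\alpha\varphi_\alpha(x).$$
Then $U_\xi\in\mathcal U$ for every real vector $\xi$.

Call $\xi$ *regular* if $\max_\alpha|\xi_\alpha|\le1+3\sqrt{\log d}$. At any point, at most one cell per coordinate and level has a nonzero derivative. Hence, for small $c_0$ and regular $\xi$, the perturbation of each $U_i$ has derivatives of orders $1,\dots,s$ bounded by $1/4$. In particular,
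$$U_\xi\in\mathcal P_s,\qquad \tfrac12I\preceq\nabla^2U_\xi\preceq I,\qquad \pi_{U_\xi}(|x_i|>L)\le d^{-7}.\tag{1}$$

Draw $(\xi,X)$ with density proportional to $\gamma(\xi)e^{-U_\xi(x)}$, and run an exact kernel on $U_\xi$ from $X$. Write $\mathbb P$ for the resulting law.

Given $\xi$, the state $X$ has law $\pi_{U_\xi}$. Given $X$, the $\xi_\alpha$ are independent Gaussians with variance $1$ and means $-\lambda_\alpha\varphi_\alpha(X)\in[-1,0]$. Thus $\xi$ is regular with probability at least $1/2$.

### 3.2 Hidden cells

A density query reveals one linear functional of $\xi$. We strengthen a derivative query at $x$ so that it *opens* every cell whose interval contains the corresponding coordinate of $x$, revealing $\xi_\alpha$ for that cell. This information determines the original reply.

Let $\Pi$ be the orthogonal projection onto the span of all functionals revealed during the transition, and let $\mathbf e_\alpha$ be the coordinate vectors. The span is the orthogonal sum of the opened coordinates and a space of dimension at most $V$. Therefore
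$$\sum_{\alpha\text{ unopened}}|\Pi\mathbf e_\alpha|^2\le V.\tag{2}$$

Let $K=256\log d$. A cell is *hidden* if $|\Pi\mathbf e_\alpha|^2\le\lambda_\alpha^2/K$. It is *crossed* if its interval lies between $X_i$ and $Y_i$.

**Proposition 1 (Hidden cells are not crossed).** For every cell $\alpha$,
$$\mathbb P(\alpha\text{ is hidden and crossed})\le4d^{-8}.$$

*Proof.* Let $E$ be the event that $\alpha$ is hidden, $\varphi_\alpha(X)=0$ and $\varphi_\alpha(Y)=1$. Let $\mathbb P'$ be the law under which $(\xi,X)$ is drawn as before, but the kernel is run on
$$U'=U_\xi+K\varphi_\alpha=U_{\xi+(K/\lambda_\alpha)\mathbf e_\alpha}.$$
For each $\xi$, invariance for $U'$ gives
$$\int_{\varphi_\alpha=0}e^{-U_\xi(x)}P_{U'}(x,\{\varphi_\alpha=1\})\,dx\le\int_{\varphi_\alpha=1}e^{-U'}\le e^{-K}\int e^{-U_\xi}.$$
Hence $\mathbb P'(E)\le e^{-K}$.

Now condition on $X$ and on the internal randomness of the kernel. Orthonormalise the revealed functionals in the order in which they appear, discarding redundant ones. This gives vectors $\mathbf b_1,\mathbf b_2,\dots$, each determined by the earlier observations.

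Under $\mathbb P$, the centred observation $Z_k$ along $\mathbf b_k$ is standard Gaussian given the past. Under $\mathbb P'$, its mean is shifted by $t_k=(K/\lambda_\alpha)\,\mathbf b_k\cdot\mathbf e_\alpha$. The likelihood ratio of the transcript is therefore $\exp(Z-Q/2)$, where
$$Z=\sum_kt_kZ_k,\qquad Q=\sum_kt_k^2=\frac{K^2}{\lambda_\alpha^2}|\Pi\mathbf e_\alpha|^2.$$

On $E$ we have $Q\le K$. Since $\mathbb E\exp(-Z/4-Q/32)\le1$, Markov's inequality gives
$$\mathbb P(Z<-K/4,\ Q\le K)\le e^{-K/32}.$$
On the rest of $E$ the likelihood ratio is at least $e^{-3K/4}$. Thus
$$\mathbb P(E)\le e^{3K/4}\,\mathbb P'(E)+e^{-K/32}\le2d^{-8}.$$
Downward crossings are treated in the same way, using $U'=U_\xi-K\varphi_\alpha$. ∎

### 3.3 The cost of a move

**Theorem 1 (Density and gradient evaluations).** Let $d\ge d_0(s)$. For every exact black-box kernel there is $U\in\mathcal U\cap\mathcal P_s$, with $\frac12I\preceq\nabla^2U\preceq I$, such that a transition from $X\sim\pi_U$ satisfies
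$$\left(\frac{|Y-X|^2}{d}\right)^{s}\le C(\log d)^{s+4}\,\frac{V\,(G+2)^{2s-1}}{d}\tag{3}$$
with probability at least $1-d^{-4}$.

*Proof.* By Proposition 1, the probability that some hidden cell is crossed is at most $4d^{-5}$. Fix a regular $\xi$ for which the conditional probability of this event is at most $8d^{-5}$, and take $U=U_\xi$. Both $X$ and $Y$ have law $\pi_U$. By (1), with probability at least $1-d^{-4}$ they lie in $[-L,L]^d$ and no hidden cell is crossed. We work on this event.

Put $\Delta=Y-X$, $N=G+2$ and $T(t)=\sum_i(|\Delta_i|-t)_+$. Consider the level of width $\eta=2^{-m}$. Coordinate $i$ crosses at least $|\Delta_i|/\eta-2$ cells of this level, and at most $G$ of them are opened. So at least $T(N\eta)/\eta$ cells of this level are crossed and unopened. None is hidden, so each contributes more than $\lambda^2\eta^{2s}/K$ to (2). Hence
$$T(N\eta)\le K\lambda^{-2}V\eta^{1-2s}.$$

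For $N/d\le t\le2L$, the largest available width with $N\eta\le t$ satisfies $\eta\ge t/(2LN)$. For $t>2L$ we have $T(t)=0$. Therefore
$$T(t)\le\Lambda VN^{2s-1}t^{1-2s}\quad\text{for }t\ge N/d,\qquad \Lambda=K\lambda^{-2}(2L)^{2s-1}\le C(\log d)^{s+4}.$$

Define $t_0$ by $d\,t_0^{2s}=\Lambda VN^{2s-1}$. If $N>d$, then $t_0\ge2L$ and (3) is immediate. Otherwise $t_0\ge N/d$, and
$$|\Delta|^2\le2dt_0^2+2\sum_i(|\Delta_i|-t_0)_+^2=2dt_0^2+4\int_{t_0}^\infty T(t)\,dt\le4dt_0^2.$$
This is (3). ∎

**Corollary 1 (Single-test samplers).** Consider a single-test sampler and the target given by Theorem 1. Let $\bar G=2+\mathbb EG$ at stationarity, and let $\Gamma=d^{1/(2s-1)}/(\log d)^C$.

1. The expected squared jump satisfies $\mathbb E|Y-X|^2\le d\,\bar G/\Gamma$.
2. The integrated autocorrelation time $\tau$ of some coordinate satisfies $(1+\tau)\bar G\ge\Gamma$.
3. From some $2$-warm start, reaching total variation error $1/200$ takes $k$ transitions, where $k\bar G\ge\Gamma$.

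*Proof.* Let $B$ be the right side of (3). On the event used in the proof of Theorem 1,
$$|\Delta|^2/d\le\min(4L^2,B^{1/s})\le4L^2B^{1/(2s-1)}.$$
The last expression is at most $(\log d)^Cd^{-1/(2s-1)}(G+2)$. By Cauchy–Schwarz, the complementary event contributes at most $Cd^{-2}$ to the expectation. This proves 1.

Choose $i$ with $\mathbb E\Delta_i^2\le\mathbb E|\Delta|^2/d$. Let $f$ be $x_i$ minus its median, clipped to $[-1,1]$ and then centred, so that $|f|\le2$. Since $U_i''\le1$, the marginal density is at most $(2\pi)^{-1/2}<0.4$. Each tail beyond distance $1/2$ from the median thus has mass at least $0.3$, which gives $\operatorname{Var}X_i\ge\operatorname{Var}f\ge0.09$.

By reversibility and Jensen's inequality for the spectral measure, $1+\tau\ge4\operatorname{Var}X_i/\mathbb E\Delta_i^2$. This proves 2, after enlarging $C$.

For 3, start from $(1+f/2)\pi_U$. The error after $k$ transitions is nonincreasing in $k$ and is at least $\langle f,P_U^kf\rangle/8$. For even $k$, Jensen's inequality gives
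$$\langle f,P_U^kf\rangle\ge\operatorname{Var}f-\tfrac k2\,\mathbb E\Delta_i^2.$$
An error of at most $1/200$ therefore requires $k\ge1$ and $(k+1)\,\mathbb E\Delta_i^2\ge0.1$. ∎

**Remark 1.** When $V$ and $G$ are bounded, (3) limits the squared jump per coordinate to $d^{-1/s}$, up to logarithms. For $s=2$ and $s=3$ these are the known step sizes of MALA [7, 3].

## 4 Metropolis Adjustment of Randomised Steps

One step of length $h$ will have an energy error of size $h^s\sqrt d$. If these errors add coherently over $1/h$ steps, the total is $h^{s-1}\sqrt d$. For $s=3$ this is the source of the exponent $1/4$. If they add like a random walk, the total is $h^{s-1/2}\sqrt d$, which matches Corollary 1.

Section 4.1 defines the sampler, Section 4.2 bounds its rejection probability, and Section 4.3 bounds its mixing time.

### 4.1 Algorithm

A *randomised step* of length $h\in(0,1]$ draws a mark $\theta$ from a fixed law and an independent vector $u\sim\gamma$. It then applies a map $\Phi_\theta:(x,v,u)\mapsto(x',v',u')$, computed from at most $C$ gradient evaluations.

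**Assumption 1 (Skew-reversibility).** For every $C^1$ potential, $\Phi_\theta$ preserves Lebesgue measure. There is an involution $\theta\mapsto\theta^*$, preserving the law of the mark, such that $\Phi_{\theta^*}(x',-v',-u')=(x,-v,-u)$.

As in [17], the velocity is partially refreshed between steps and the whole trajectory is tested once.

**Algorithm 1 (Metropolis-adjusted randomised trajectory).** The input is a state $x$ and an integer $n\ge2s$. Set $h=1/n$ and $\rho=1-h$.

1. With probability $1/2$, return $x$.
2. Draw $x_0\sim\mathcal N(x,h^{2s}I)$ and $v_0\sim\gamma$.
3. For $k=0,\dots,n-1$:
   - draw $(\theta_k,u_k)$ and set $(x_{k+1},v_k',u_k')=\Phi_{\theta_k}(x_k,v_k,u_k)$;
   - if $k<n-1$, draw $v_{k+1}\sim\mathcal N(\rho v_k',(1-\rho^2)I)$.
4. Draw $x^*\sim\mathcal N(x_n,h^{2s}I)$ and compute
$$S=U(x^*)-U(x)+\frac12\sum_{k=0}^{n-1}\left(|v_k'|^2+|u_k'|^2-|v_k|^2-|u_k|^2\right).$$
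5. Return $x^*$ with probability $1\wedge e^{-S}$. Otherwise return $x$.

**Proposition 2 (Exactness).** Under Assumption 1, Algorithm 1 is reversible with respect to $\pi_U$ for every $C^1$ potential. In particular, it is a single-test sampler.

*Proof.* Describe a path by $\Xi=(x,x_0,(v_k,u_k,\theta_k)_k,x^*)$. Its reversal $\Xi^*$ consists of $x^*$, then $x_n$, then the triples $(-v_k',-u_k',\theta_k^*)$ in reverse order, and finally $x$.

By Assumption 1, reversal is an involution. It is a composition of the maps $\Phi_{\theta_k}$, sign changes, permutations and the involution of the marks. It therefore preserves the product of Lebesgue measure and the law of the marks.

The refreshment density $o$ satisfies $\gamma(v)o(v,w)=\gamma(w)o(-w,-v)$, and the two position perturbations are symmetric. So when $x\sim\pi_U$, the path density $p$ satisfies
$$\frac{p(\Xi^*)}{p(\Xi)}=\frac{\pi_U(x^*)}{\pi_U(x)}\prod_k\frac{\gamma(v_k')\gamma(u_k')}{\gamma(v_k)\gamma(u_k)}=e^{-S}.$$
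Accepted paths have density $p(\Xi)\wedge p(\Xi^*)$, which is symmetric under reversal. ∎

### 4.2 Acceptance probability

The energy error of one step is
$$D=U(x')-U(x)+\tfrac12\left(|v'|^2+|u'|^2-|v|^2-|u|^2\right).$$

**Assumption 2 (Martingale energy error).** We have $D=M+R$ with $\mathbb E[M\mid x,v]=0$. There is $b\ge1$, depending only on $s$, with the following property. Whenever $q\ge2$ and
$$\sigma:=q^b\left(h^s\sqrt d+h^2\right)\le c,$$
there is a set $\Omega\subset\mathbb R^{2d}$ with $\mu(\Omega^c)\le e^{-q}$ such that, for $(x,v)\sim\mu$,
$$\|M1_\Omega\|_q\le C\sigma,\qquad\|R1_\Omega\|_q\le C(\sigma^2+h\sigma).$$

**Proposition 3 (Total energy error).** Let $U\in\mathcal F_2$, and suppose that Assumptions 1 and 2 hold. Let $q\ge2$ and
$$n=\left\lceil C_1q^bd^{1/(2s-1)}\right\rceil,\tag{4}$$
with $C_1$ large. If $x\sim\pi_U$, then $\mathbb P(|S|>1/16)\le7ne^{-q}$.

*Proof.* By (4),
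$$qn\sigma^2\le2q^{2b+1}\left(h^{2s-1}d+h^3\right)\le4C_1^{-3}.\tag{5}$$

Regard the two position perturbations as additional stages. The energy error of such a stage is $h^s\zeta\cdot\nabla U(x)+O(h^{2s}|\zeta|^2)$, with $\zeta\sim\gamma$. By (A3) in Appendix A, it satisfies the bounds of Assumption 2. Thus $S=D_1+\dots+D_{n+2}$, with $D_k=M_k+R_k$. Write $S_k$ for the partial sums and $Z_k$ for the position and velocity entering stage $k$.

Each stage, weighted by $e^{-D}$, maps $\mu$ to $\mu$ because it preserves volume. Refreshment also preserves $\mu$. This gives Jarzynski's identity [18]:
$$\mathbb E\left[e^{-S_{k-1}}F(Z_k)\right]=\mu(F)\qquad\text{for all }F\ge0.$$
Consequently, on the event $E_k=\{\max_{j<k}|S_j|\le1/16\}$, the law of $Z_k$ is bounded by $2\mu$.

Let $I_k$ be the indicator of $E_k\cap\{Z_k\in\Omega\}$. The variables $I_kM_k$ are martingale differences. By (A4) and (5),
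$$\Big\|\sum_kI_kD_k\Big\|_q\le C\sqrt{qn}\,\sigma+Cn\sigma^2+C\sigma\le\frac1{16e}$$
when $C_1$ is large. So this sum exceeds $1/16$ in absolute value with probability at most $e^{-q}$.

The probability that $E_k\cap\{Z_k\notin\Omega\}$ occurs for some $k$ is at most $2(n+2)e^{-q}$. Outside this event, if some $|S_k|$ exceeds $1/16$, then the sum above equals the first such $S_k$. The claim follows. ∎

### 4.3 Mixing time

**Assumption 3 (Lipschitz forces).** For fixed $(\theta,u)$, we have $x'=x+hv+h^2f_1(x,v)$ and $v'=v+hf_2(x,v)$, where
$$|f_j(x,v)-f_j(\tilde x,\tilde v)|\le C\left(|x-\tilde x|+h|v-\tilde v|\right),\qquad j=1,2.$$

Let $Q_x$ be the law of the proposal $x^*$.

**Proposition 4 (Overlap).** Under Assumption 3, $\|Q_x-Q_{\tilde x}\|_{\rm TV}\le C|x-\tilde x|$.

*Proof.* We use a coupling by change of measure, in the spirit of [19]. Run two trajectories with the same $(\theta_k,u_k)$ and the same initial position perturbation. Write $\delta$ for differences between them, and set $\ell=|x-\tilde x|=|\delta x_0|$.

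Let $m_k=\max(n-s-k,1)$. Shift the Gaussian velocity draws of the second trajectory so that
$$\delta v_k=-\frac{2\,\delta x_k}{h(m_k+1)}.$$
Each shift depends only on earlier draws. Since $h|\delta v_k|\le|\delta x_k|$, Assumption 3 gives
$$\delta x_{k+1}=\frac{m_k-1}{m_k+1}\,\delta x_k+O(h^2|\delta x_k|).$$

Put $\chi_k=\delta x_k/(m_k(m_k+1))$. If $m_k\ge2$, then $\chi_{k+1}=\chi_k+O(h^2|\chi_k|)$. If $m_k=1$, then $\chi_{k+1}=O(h^2|\chi_k|)$. Hence $|\chi_k|\le Ch^2\ell$ for all $k$, and the last $s+1$ steps give $|\delta x_n|\le Ch^s\ell$.

Since $\delta v_k=-2m_k\chi_k/h$, we obtain $|\delta x_k|+|\delta v_k|\le C\ell$ and $|\delta v_{k+1}-\delta v_k|\le Ch\ell$. The shift of each refreshment, $\delta v_{k+1}-\rho\,\delta v_k'$, is therefore $O(h\ell)$, while its noise variance is at least $h$.

Finally, shift the last position perturbation by $-\delta x_n$, so that the two proposals coincide. The chain rule for relative entropy gives
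$$\mathrm{KL}(Q_x\,\|\,Q_{\tilde x})\le C\ell^2+n\,\frac{Ch^2\ell^2}{h}+\frac{Ch^{2s}\ell^2}{h^{2s}}\le C\ell^2.$$
Pinsker's inequality concludes the proof. ∎

**Theorem 2 (Mixing from a warm start).** Let $U\in\mathcal F_2$ have isoperimetric constant $\psi$, and suppose that Assumptions 1–3 hold. Let $\omega\ge1$ and $\varepsilon\in(0,1/2)$. Take $q=C_2\log(d\omega/(\psi\varepsilon))$ with $C_2$ large, and define $n$ by (4). From any $\omega$-warm start, Algorithm 1 reaches total variation error $\varepsilon$ within $C\psi^{-2}\log(\omega/\varepsilon)$ transitions.

*Proof.* Let $P$ be the kernel without the holding step. Let $\mathcal G$ be the set of states whose rejection probability is at most $1/8$. The rejection probability at $x$ is at most $1/16+\mathbb P_x(S>1/16)$. By Proposition 3 and Markov's inequality,
$$\pi_U(\mathcal G^c)\le112\,ne^{-q}.$$
By Proposition 4, there is $c_1>0$ such that $\|P(x,\cdot)-P(\tilde x,\cdot)\|_{\rm TV}\le1/2$ whenever $x,\tilde x\in\mathcal G$ and $|x-\tilde x|\le c_1$.

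Let $t=\varepsilon/(2\omega)$, and let $A$ satisfy $t<\pi_U(A)\le1/2$. Define
$$A_1=\{x\in A\cap\mathcal G:P(x,A^c)<\tfrac14\},\qquad A_2=\{x\in A^c\cap\mathcal G:P(x,A)<\tfrac14\},$$
and let $A_3$ be the rest of $\mathbb R^d$. Then $\mathrm{dist}(A_1,A_2)\ge c_1$.

If $\pi_U(A_1)\le\pi_U(A)/2$ or $\pi_U(A_2)\le\pi_U(A^c)/2$, then $\pi_U(A_3)\ge\pi_U(A)/2$. Otherwise, isoperimetry gives $\pi_U(A_3)\ge c_1\psi\,\pi_U(A)/8$. By reversibility, and for large $C_2$,
$$\int_AP(x,A^c)\,\pi_U(dx)\ge\tfrac18\left(\pi_U(A_3)-\pi_U(\mathcal G^c)\right)\ge c\psi\,\pi_U(A).$$

The lazy chain thus has $t$-conductance $\phi\ge c\psi$. By Lovász and Simonovits [20], its error after $k$ transitions is at most $\omega t+\omega(1-\phi^2/2)^k$. ∎

## 5 Optimal Randomised Steps

It remains to construct steps that satisfy Assumptions 1–3.

### 5.1 A three-gradient velocity jump

The particle moves in a straight line, changes velocity once, and moves in a straight line again.

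**Algorithm 2 (Randomised velocity jump).** The input is $(x,v)$, together with $u\sim\gamma$ and $\theta$ uniform on $[0,\pi]$. Set $r=h/2$.

1. Set $y=x+rv$, $g=\nabla U(y)$ and $p=y-r^2g$.
2. Set $\zeta=(rg-v)\cos\theta+u\sin\theta$ and
$$a=\frac r2\Big(\nabla U(p+r\zeta)+\nabla U(p-r\zeta)-2g\Big).$$
3. Return
$$v'=v-hg-\pi a\sin\theta,\qquad u'=-u+\pi a\cos\theta,\qquad x'=y+rv'.$$

Without the term $a$, this is the leapfrog step. At fixed $y$, leapfrog reflects the position through $p$, so its energy error involves only the odd part of the energy around $p$. The term $a$ compensates for this odd part, using an unbiased one-point quadrature along a half-circle.

Writing a reflection as a half-turn with an auxiliary momentum is an idea from the proximal samplers of [9, 10], which correct the whole residual force by bounces. Here a single kick acts on the odd part alone. The even part is much larger, but its effect is controlled by symmetry.

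**Proposition 5.** Algorithm 2 satisfies Assumption 1. For $s\in\{2,3\}$ and $U\in\mathcal F_s$, it satisfies Assumption 2 with $b=1$, and Assumption 3.

*Proof.* See Appendix B. ∎

### 5.2 Higher smoothness

A *word* is a finite sequence of drifts $x\leftarrow x+thv$ and kicks $v\leftarrow v-\beta h\nabla U(x)$, with real coefficients $t$ and $\beta$. Its *kick measure* is $\sum_j\beta_j\delta_{\tau_j}$, where $\tau_j$ is the sum of the drift coefficients before kick $j$.

A word has *order $s$* if, for smooth potentials, it agrees with the time-$h$ Hamiltonian flow up to $O(h^{s+1})$. We use a random word as the mark of a step, and set $u'=u$.

**Proposition 6.** For every $s\ge2$ there is a random word of order $s$, with length and coefficients bounded in terms of $s$, whose law is invariant under reversal and whose expected kick measure is Lebesgue measure on $[0,1]$. The resulting step satisfies Assumption 1. For $U\in\mathcal P_s$, it satisfies Assumptions 2 and 3.

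*Proof.* See Appendix C. ∎

### 5.3 The optimal exponent

**Theorem 3 (Optimal scaling of single-test samplers).** Fix an integer $s\ge2$.

1. Given $d$, $\psi$, $\omega$ and $\varepsilon\in(0,1/2)$, there is a single-test sampler, reversible for every $C^1$ potential, with the following property. For every $U\in\mathcal F_s$ with isoperimetric constant $\psi$, and from every $\omega$-warm start, it reaches total variation error $\varepsilon$ using at most
$$C\,\psi^{-2}\,d^{1/(2s-1)}\log^{b+1}\!\Big(\frac{d\omega}{\psi\varepsilon}\Big)$$
gradient evaluations. Here $b$ depends only on $s$, and $b=1$ for $s\in\{2,3\}$.

2. Let $d\ge d_0(s)$. For every single-test sampler there are $U\in\mathcal P_s\subset\mathcal F_s$, with $\frac12I\preceq\nabla^2U\preceq I$, and a $2$-warm start, such that the number of transitions needed for error $1/200$, multiplied by the stationary cost $2+\mathbb EG$ of a transition, is at least $d^{1/(2s-1)}/(\log d)^C$.

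*Proof.* For part 1, combine Proposition 2 and Theorem 2 with Proposition 5 when $s\le3$, and with Proposition 6 when $s\ge4$. Part 2 is Corollary 1. ∎

**Remark 2 (More density evaluations).** Under its stated hypothesis, Theorem 1 is also sharp up to logarithms for larger $V$. Split the coordinates into $J\le d$ blocks of nearly equal size. Run the sampler of Theorem 3 on all blocks at once, sharing each gradient query and testing each block separately. This kernel is exact on $\mathcal U$, although not on general dependent targets.

On targets as in Theorem 1, $O(1)$ iterations use $V=O(J)$ and $G=\tilde O((d/J)^{1/(2s-1)})$. Applying the test function of Corollary 1 to each coordinate shows that they achieve $\mathbb E|Y-X|^2\ge d/10$.

## 6 Discussion

For a single-test sampler, the limiting task is numerical integration: it must predict the change in log-density along its path from derivatives alone. The best randomised quadrature error is $\sqrt d\,G^{-s+1/2}$, and Theorem 3 shows that this error determines the cost.

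This answers the scaling question raised in [1] in two ways. With only a bounded Hessian, no choice of process or rate approximation takes a reversible single-test sampler below $d^{1/3}$, up to logarithms. With a Frobenius-Lipschitz Hessian, piecewise-linear trajectories with one path-space test reach $d^{1/5}$. Our velocity jumps are triggered by a clock rather than by a state-dependent rate, and the endpoints are slightly perturbed. We make no such claim for the Bouncy Particle or Zig-Zag samplers.

The results have several limits. The upper bounds assume a warm start, and their efficiency depends on tuning to the smoothness scale. We have not optimised the dependence on $\psi$ or tested the samplers numerically. For $s\ge4$ the upper bound covers only product targets.

Corollary 1 does not cover methods that evaluate the density at every step, such as multinomial NUTS, or non-reversible chains that keep their velocity across many tests. For these, Theorem 1 applied to a whole run gives only the smaller exponent $1/(2s)$.

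A natural next step is to combine the randomised jump with the local step-size and path-length adaptation of [1], while preserving the martingale structure of its errors.

## References

[1] A. Chevallier, S. Power and M. Sutton, "Towards practical PDMP sampling: Metropolis adjustments, locally adaptive step-sizes, and NUTS-based time lengths," arXiv:2503.11479, 2025.

[2] A. Chevallier, "Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it: a sub-$\sqrt d$ algorithm for Gaussian-tailed targets," arXiv:2606.19909, 2026.

[3] G. O. Roberts and J. S. Rosenthal, "Optimal scaling of discrete approximations to Langevin diffusions," *J. R. Stat. Soc. B*, 1998.

[4] A. Beskos, N. Pillai, G. Roberts, J.-M. Sanz-Serna and A. Stuart, "Optimal tuning of the hybrid Monte Carlo algorithm," *Bernoulli*, 2013.

[5] Y. Chen and K. Gatmiry, "When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm?," arXiv:2304.04724, 2023.

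[6] M. Creutz and A. Gocksch, "Higher-order hybrid Monte Carlo algorithms," *Phys. Rev. Lett.*, 1989.

[7] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet, "Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm," arXiv:2012.12810, 2020.

[8] Y. T. Lee, R. Shen and K. Tian, "Lower bounds on Metropolized sampling methods for well-conditioned distributions," arXiv:2106.05480, 2021.

[9] F. Chen, S. Chewi, J. Lu and M. S. Zhang, "Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler," arXiv:2609.06905, 2026.

[10] B. Yuan, W. Guo and Y. Chen, "Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond," arXiv:2610.16248, 2026.

[11] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, github.com/openai/math, 2026.

[12] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," *Vestnik Moskov. Univ.*, 1959.

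[13] R. Shen and Y. T. Lee, "The randomized midpoint method for log-concave sampling," *NeurIPS*, 2019.

[14] N. Bou-Rabee and M. Marsden, "Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration," arXiv:2211.11003, 2022.

[15] N. Bou-Rabee and T. S. Kleppe, "Randomized Runge–Kutta–Nyström methods for unadjusted Hamiltonian and kinetic Langevin Monte Carlo," arXiv:2310.07399, 2023.

[16] Y. Cao, J. Lu and L. Wang, "Complexity of randomized algorithms for underdamped Langevin dynamics," *Commun. Math. Sci.*, 2021.

[17] L. Riou-Durand and J. Vogrinc, "Metropolis adjusted Langevin trajectories: a robust alternative to Hamiltonian Monte Carlo," arXiv:2202.13230, 2022.

[18] C. Jarzynski, "Nonequilibrium equality for free energy differences," *Phys. Rev. Lett.*, 1997.

[19] M. Arnaudon, A. Thalmaier and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bull. Sci. Math.*, 2006.

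[20] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, 1993.

[21] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[22] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, 1994.

[23] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[24] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, 2009.

[25] B. Cousins and S. Vempala, "A cubic algorithm for computing Gaussian volume," *SODA*, 2014.

[26] F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang, "Exact simulation of diffusions and improved algorithms for log-concave sampling," arXiv:2608.05022, 2026.

## A Standard inequalities

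Let $\nu\propto e^{-W}$ with $\nabla^2W\succeq I/2$. Then $\nu$ satisfies the logarithmic Sobolev and Talagrand inequalities [23]. These imply, for $k\ge2$, locally Lipschitz $F$, and any law $\nu'$ with a positive $C^1$ density,
$$\|F-\nu(F)\|_{L^k(\nu)}\le C\sqrt k\,\|\nabla F\|_{L^k(\nu)},\tag{A1}$$
$$W_2(\nu',\nu)\le2\,\big\|\nabla\log(d\nu'/d\nu)\big\|_{L^2(\nu')}.\tag{A2}$$
The moment bound (A1) is due to Aida and Stroock [22].

If $U\in\mathcal F_2$, then $U(x-t)\le U(x)-t\cdot\nabla U(x)+|t|^2/2$. Exponentiating and integrating gives $\pi_U(e^{t\cdot\nabla U})\le e^{|t|^2/2}$. Hence, under $\pi_U$ and for $q\ge2$,
$$\|\partial_iU\|_q\le C\sqrt q,\qquad\|\nabla U\|_q\le C\sqrt{dq}.\tag{A3}$$

For martingale differences $M_k$ and $q\ge2$, Rio's inequality [24] states that
$$\Big\|\sum_kM_k\Big\|_q^2\le(q-1)\sum_k\|M_k\|_q^2.\tag{A4}$$

## B Proof of Proposition 5

**Structure of the step.** Fix $y$, and hence $g$ and $p$. Put $z=rg-v$ and $z'=v'+rg$, so that $x=p+rz$ and $x'=p+rz'$. Define
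$$w(z)=U(p+rz)-r\,g\cdot z.$$
Let $w_o$ and $w_e$ be the odd and even parts of $w$. Their gradients are
$$a(z)=\tfrac r2\big(\nabla U(p+rz)+\nabla U(p-rz)-2g\big),$$
$$\bar a(z)=\tfrac r2\big(\nabla U(p+rz)-\nabla U(p-rz)\big).$$
The map $a$ is even and the map $\bar a$ is odd.

Write $z_\theta=z\cos\theta+u\sin\theta$ and $u_\theta=-z\sin\theta+u\cos\theta$. The map $(z,u)\mapsto(z',u')$ consists of three operations: the rotation by $\theta$, the kick $u_\theta\leftarrow u_\theta-\pi a(z_\theta)$, and the rotation by $\pi-\theta$.

All of these, and the changes of variables above, preserve volume. Starting from $(x',-v',-u')$ gives the same $y$ and the pair $(z',-u')$. With the mark $\theta^*=\pi-\theta$, the three operations are retraced. This proves Assumption 1.

Now let $U\in\mathcal F_s$. The points $y$ and $p\pm r\zeta$ are $C$-Lipschitz functions of $(x,hv)$, which gives Assumption 3. Moreover, $a$ and $\bar a$ are $r^2$-Lipschitz.

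**Decomposition of the error.** At fixed $y$,
$$U(x)+\tfrac12|v|^2=w(z)+\tfrac12|z|^2+\tfrac12r^2|g|^2,$$
and the same identity holds for the primed variables. Therefore $D=M+R$, where
$$M=-2w_o(z)-\pi\,u_\theta\cdot a(z_\theta),$$
$$R=\tfrac{\pi^2}2|a(z_\theta)|^2+w\big(-z-\pi a(z_\theta)\sin\theta\big)-w(-z).$$

We have $\frac d{d\theta}w_o(z_\theta)=u_\theta\cdot a(z_\theta)$ and $z_\pi=-z$. So the average of $M$ over $\theta$ vanishes for every $(x,v,u)$.

Since $\nabla w(-z)=a(z)-\bar a(z)$, Taylor's formula gives
$$|R|\le C\left(|a(z_\theta)|^2+|a(z)|^2+|F|\right),\qquad F=\bar a(z)\cdot a(z_\theta).\tag{6}$$

Let $\Omega=\{|g|\le C\sqrt{dq}\}$, which depends only on $y$. Since $|g|\le|\nabla U(x)|+|v|$, inequality (A3) gives $\mu(\Omega^c)\le e^{-q}$ for large $C$.

From now on, fix $\theta$ and a point $y$ satisfying this bound. Under $\mu$, the conditional law of $z$ is $\nu\propto e^{-|z|^2/2-w}$. We first work under $\nu_e\otimes\gamma$, where $\nu_e\propto e^{-|z|^2/2-w_e}$. This law is symmetric and satisfies (A1). Put $\sigma_0=h^s\sqrt d+h^2$, so that $\sigma=q\sigma_0$.

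**Size of the kick.** For $\xi\sim\gamma$, let
$$A(\xi)=\nabla U(p+r\xi)+\nabla U(p-r\xi)-2\nabla U(p).$$
We claim that $\|A\|_2\le Cr^{s-1}\sqrt d$. For $s=2$ this follows from $|A|\le2r|\xi|$.

For $s=3$, the Gaussian Poincaré inequality gives
$$\mathbb E|A-\mathbb EA|^2\le r^2\,\mathbb E\|\nabla^2U(p+r\xi)-\nabla^2U(p-r\xi)\|_F^2\le4r^4d.$$
The vector $\mathbb EA$ is the gradient in $p$ of
$$2\,\mathbb EU(p+r\xi)-2U(p)=\int_0^{r^2}\mathbb E\,\mathrm{tr}\,\nabla^2U(p+\sqrt t\,\xi)\,dt.$$
The function $\mathrm{tr}\,\nabla^2U$ is $\sqrt d$-Lipschitz, so $|\mathbb EA|\le r^2\sqrt d$. This proves the claim.

Next, $|a(\xi)-rA(\xi)/2|=r|\nabla U(p)-g|\le r^3|g|$. By (A2), $W_2(\gamma,\nu_e)\le2r^2\sqrt d$, so $z_\theta$ is within $L^2$ distance $2r^2\sqrt d$ of a standard Gaussian vector. Hence
$$\|a(z_\theta)\|_2\le C\left(h^s\sqrt d+h^3\sqrt{dq}+h^4\sqrt d\right)\le C\sqrt q\,\sigma_0.$$
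Applying (A1) to the $r^2$-Lipschitz function $|a(z_\theta)|$ yields, for $k\ge2$,
$$\|a(z_\theta)\|_k\le C\sqrt{q+k}\,\sigma_0.\tag{7}$$
This includes the case $\theta=0$, where $z_\theta=z$.

**Centred terms.** The functions $w_o(z)$ and $F$ are odd in $(z,u)$, so they have mean zero. We also have
$$|\nabla F|\le r^2|a(z_\theta)|+r^4|z|,\qquad \|z\|_k\le C\sqrt{dk}.$$
Since $s\le3$, $h^4\sqrt d\le h\sigma_0$. Thus (A1) and (7) give
$$\|w_o(z)\|_k\le C(q+k)\sigma_0,\qquad\|F\|_k\le C(q+k)h\sigma_0.\tag{8}$$

Given $z_\theta$, the law of $u_\theta$ satisfies (A1), and the gradient of its potential is $u_\theta-\bar a(z)\sin\theta$. This vector has conditional mean zero and is $2$-Lipschitz in $u_\theta$. Applying (A1) conditionally to its scalar product with $a(z_\theta)$ gives
$$\|u_\theta\cdot a(z_\theta)-F\sin\theta\|_k\le C\sqrt k\,\|a(z_\theta)\|_k\le C(q+k)\sigma_0.\tag{9}$$

By (6)–(9), under $\nu_e\otimes\gamma$,
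$$\|M\|_{2q}\le C\sigma,\qquad\|R\|_{2q}\le C(\sigma^2+h\sigma).$$

**Return to the conditional law.** Jensen's inequality gives $\nu_e(e^{-w_o})\ge1$, so $d\nu/d\nu_e\le e^{-w_o}$. By (8), $\|w_o\|_k\le Ck\sigma$ for all $k\ge2$. Hence $\nu_e(e^{2|w_o|})\le2$ when $\sigma\le c$.

Cauchy–Schwarz now turns the $L^{2q}$ bounds under $\nu_e\otimes\gamma$ into $L^q$ bounds under $\nu\otimes\gamma$. Integrating over $\theta$ and $y$ proves Assumption 2 with $b=1$. ∎

## C Proof of Proposition 6

We use two standard facts from [21, Chapter II]. The flow of a finite sum of smooth vector fields can be approximated to any order by a fixed composition of their individual flows. Reversing a word gives the adjoint method, which has the same order.

**Construction.** Fix a word $\Psi$ of order $s$, with kick measure $\beta^0$. Comparing the terms linear in $U$ shows that $\beta^0$ has the same moments of degree less than $s$ as Lebesgue measure on $[0,1]$.

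Fix $s$ distinct nodes in $[0,1]$. For a compactly supported signed measure $\beta$, let $\mathcal I\beta$ be the unique measure on these nodes with the same moments of degree less than $s$. Draw $\tau$ uniformly from $[0,1]$ and set
$$\sum_jw_j\delta_{t_j}=(\delta_\tau-\beta^0)-\mathcal I(\delta_\tau-\beta^0).$$
This measure annihilates polynomials of degree less than $s$. Its expectation is $\mathrm{Leb}_{[0,1]}-\beta^0$.

For smooth $U$, the Hamiltonian $\sum_jw_jU(x+t_jhv)$ is therefore $O(h^s)$ locally in $C^1$. Its time-$h$ flow is the identity up to $O(h^{s+1})$. The flow of its $j$-th term is a drift by $t_jh$, a kick, and a drift by $-t_jh$.

A composition of these flows of order $s$ is thus a word that equals the identity up to $O(h^{s+1})$. It has total drift zero and kick measure $\sum_jw_j\delta_{t_j}$. Follow it by $\Psi$, and reverse the whole word with probability $1/2$.

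Reversal maps each node $t$ to $1-t$, so the resulting word has all the stated properties. Assumption 1 holds with $\theta^*$ the reversed word. Assumption 3 follows by induction over the kicks.

**One coordinate.** Words commute with orthogonal changes of basis, so we may take $U=\sum_iU_i(x_i)$. Then $D=\sum_iD_i$.

Fix $i$ and write $(x,v)$ for its scalar position and velocity. In this paragraph, $O(\cdot)$ hides a factor $C(1+|v|+|U_i'(x)|)^C$.

Write $U_i=T+E$, where $T$ is the Taylor polynomial of degree $s-1$ at $x$. Then $|E^{(j)}(x+t)|\le|t|^{s-j}$ for $j\le2$. The position at kick $j$ is
$$X_j=x+\tau_jhv-h^2\sum_{l<j}(\tau_j-\tau_l)\beta_lU_i'(X_l)=x+\tau_jhv+O(h^2).$$

Run the same word with the potential $T$. Since $E'(X_l)=O(h^{s-1})$, induction shows that the positions in the two runs differ by $O(h^{s+1})$. The final velocities differ by
$$-h\sum_j\beta_jE'(x+\tau_jhv)+O(h^{s+1}).$$

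The energy error of the run with $T$ is a polynomial in $h$, $v$, the Taylor coefficients and the coefficients of the word. The word has order $s$, so this polynomial is divisible by $h^{s+1}$. Consequently,
$$D_i=E(x+hv)-hv\sum_j\beta_jE'(x+\tau_jhv)+O(h^{s+1}).$$
The expected kick measure is Lebesgue measure and $E(x)=0$, so the first two terms cancel on averaging over the word. Thus
$$D_i=O(h^s),\qquad R_i:=\mathbb E[D_i\mid x,v]=O(h^{s+1}).\tag{10}$$

**Summing over coordinates.** By (A3), the factors hidden in (10) have $L^q$ norm at most $Cq^C$.

For a fixed word $\theta$, volume preservation and Assumption 1 give, at stationarity,
$$\mathbb E_\theta e^{-D_i}=1,\qquad\mathbb E_\theta\big[D_i^2e^{-D_i}\big]=\mathbb E_{\theta^*}D_i^2.$$
Since $0\le e^{-t}-1+t\le t^2(1+e^{-t})/2$, it follows that $0\le\mathbb E_\theta D_i\le Ch^{2s}$.

Set $R=\sum_iR_i$ and $M=D-R$, so that $\mathbb E[M\mid x,v]=0$. The $R_i$ are independent, and the $D_i$ are independent given the word. Centring them and applying (A4) gives, for some $b=b(s)\ge1$,
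$$\|R\|_q\le Cq^bh^{s+1}\sqrt d+Ch^{2s}d,$$
$$\|M\|_q\le2\|D\|_q\le Cq^bh^s\sqrt d+Ch^{2s}d.$$
For $\sigma\le1$, these are the bounds of Assumption 2, with $\Omega=\mathbb R^{2d}$. ∎
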